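# The resolution limit of the two-level map equation under Markov time sweeping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawamoto and Rosvall estimated that the two-level map equation merges modules with $l$ internal links when the cut size $C$ exceeds roughly $4^l$, and named Markov time sweeping as one remedy. We study how far this remedy goes in undirected networks. We prove a resolution limit that holds at every Markov time. We then construct connected networks of identical cliques, with vanishing mixing, in which no Markov time makes more than a vanishing fraction of the cliques optimal modules. Modularity with a tuned resolution parameter recovers them all. For the flow rescaling used in Infomap, we prove a converse at the global minimum for large, clique-like, weakly coupled communities. In regular networks of $m$ cliques with $n$ nodes each, where $n\to\infty$ and $m$ is at least a fixed positive power of $n$, the largest mixing that sweeping tolerates for every wiring is asymptotically $1/\log_2 n+1/\log_2 m$. In a ring of large cliques in which two smallest cliques are adjacent, a single clique with $\sqrt C$ nodes prevents any leading-order improvement of the limit $l\approx\frac12\log_2C$ for recovering the whole partition.

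## I. Introduction

Community detection methods simplify a network by grouping its nodes, and their usefulness depends on which groups they can tell apart. Modularity can merge well-defined modules merely because the network has many links [1]. For the map equation [2], Kawamoto and Rosvall [3] found that the relevant quantity is the cut size $C$, the number of links between modules. In a ring of modules with $l$ internal links each, neighbors merge when $4^l/(l+1)\lesssim C$. They recommended multilevel descriptions or Markov time sweeping [4] as ways past this limit. Shortening the Markov time makes movements between modules cheaper, so it might seem that a short enough time resolves any pair of cliques.

A rough count suggests otherwise. Take $m$ cliques with $n$ nodes each, arranged in pairs, and let each node send a fraction $\mu$ of its links to the partner clique. At Markov time $t\le 1$, one module per clique costs about $\log n+t\mu\log m$ bits per step. One module per pair costs $\log n+1$ bits, and one module per node about $t\log(mn)$ bits. The cliques beat the pairs only if $t<1/(\mu\log m)$, and they beat the single nodes only if $t>\log n/\log(mn)$. These requirements are compatible only when $\mu$ is below

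$$\mu^*=\frac1{\log n}+\frac1{\log m}.\tag{1}$$

All logarithms are binary.

The idea of playing merging against splitting comes from work on multiresolution modularity. Lancichinetti and Fortunato [5] and Xiang and Hu [6] showed that the two errors conflict when communities differ widely in size. For the map equation, Schaub *et al.* [4] observed that single nodes become optimal as $t\to0$, and Kheirkhahzadeh *et al.* [7] introduced the flow rescaling implemented in Infomap. Closest to our question, Edler *et al.* [8] examined the range of useful Markov times for a network of two cliques and a chain, and proposed node-dependent times. To our knowledge, neither a resolution limit valid at all Markov times nor a matching recovery guarantee has been proved.

We prove both for the two-level map equation on undirected networks. Section III gives a time-independent limit for any two modules with equal volumes and boundaries. It also gives networks on which sweeping fails although all communities are identical cliques, for flow rescaling and for continuous-time dynamics alike. Section IV locates the Markov times below one at which a partition into large, clique-like, weakly coupled communities is the global minimum under flow rescaling. Section V deduces sharp thresholds for networks of cliques.

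## II. The map equation at Markov time $t$

Consider an undirected network without self-links or isolated nodes. Links may be weighted, in which case we count them by weight. Node $\alpha$ has degree $k_\alpha$, and $K=\sum_\alpha k_\alpha$. A node set $X$ has volume $v_X=\sum_{\alpha\in X}k_\alpha$ and boundary $b_X$, the number of links leaving it. We write $l(X,Y)$ for the number of links between disjoint sets. For a partition $\mathsf M$, let $B=\sum_{X\in\mathsf M}b_X=2C$.

Flow rescaling [7] keeps the visit rates $k_\alpha/K$ and gives module $X$ the exit and entry rate $tb_X/K$, for any $t>0$. Define

$$\psi(x)=x\log x,\qquad \chi(x,y)=\psi(x+y)-\psi(x)-\psi(y),\qquad g(x)=\chi(1,x).$$

The index codebook contributes $tI/K$ to the description length, where $I=\psi(B)-\sum_X\psi(b_X)$. The codebook of $X$ contributes $[\psi(v_X+tb_X)-\psi(tb_X)-\sum_{\alpha\in X}\psi(k_\alpha)]/K$. Minimizing the map equation is therefore the same as minimizing

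$$F_t(\mathsf M)=tI+\sum_{X\in\mathsf M}\big[\psi(v_X)+\chi(v_X,tb_X)\big].\tag{2}$$

We call a partition *stable* if $F_t$ cannot be lowered by merging some of its modules into one, or by dissolving one module into single nodes. Every global minimum is stable.

We use four elementary facts.

**(F1)** The function $\chi$ is symmetric, nondecreasing, concave, and homogeneous of degree one, with $\chi(x,0)=0$. Hence it is superadditive in the pair $(x,y)$ and subadditive in each argument separately. Since $\partial_x\chi=\log(1+y/x)\le (y/x)\log\mathrm e$,
$$\chi(x',y)\le\chi(x,y)+y\log(x'/x)\qquad(x'\ge x>0).$$

**(F2)** For $x>0$, we have $\log(\mathrm ex)\le g(x)\le\log[\mathrm e(1+x)]$ and $g(x)\le3\sqrt x$. The last bound follows by integrating $g'(x)=\log(1+1/x)\le x^{-1/2}\log \mathrm e$. On $[0,1]$, we also have $2x\le g(x)\le2$.

**(F3)** As a function of the vector $(b_X)$, the index term $I$ is concave, with partial derivatives $\log(B/b_X)$. Replacing two entries $b,b'$ by their sum lowers it by $\chi(b,b')$.

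**(F4)** (Gibbs' inequality.) If $u_j\ge0$ have sum $u$, and $w_j>0$ have sum at most $w$, then $\sum_j u_j\log(u/u_j)\le\sum_j u_j\log(w/w_j)$.

## III. The resolution limit at all Markov times

### A. Dissolving and merging

Let $A$ be a module of a stable partition, with volume $v$, boundary $b$, and $l=(v-b)/2>0$ internal links. Assume that its node entropy

$$H=\sum_{\alpha\in A}\frac{k_\alpha}v\log\frac v{k_\alpha}$$

exceeds 2. Dissolving $A$ changes Eq. (2) by

$$\Delta F_t=t\big[\chi(B-b,v)-\chi(B-b,b)\big]-(1-t)vH+v\big[g(t)-g(tb/v)\big].$$

We bound the first bracket by concavity in two ways. The tangent at $b$ gives $2l\log(B/b)$. The chord from the origin gives $(1-b/v)\chi(B-b,v)\le 2l\,g(B/v)$. Put $\Lambda=\min\{\log(B/b),\,g(B/v)\}$, omitting the first entry if $b=0$.

For $t\le1$, the last term of $\Delta F_t$ is at most $2(v-tb)$ by (F2). Since $(1-t)v=(v-tb)-2lt$, stability gives

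$$(v-tb)(H-2)\le2lt\,(H+\Lambda).\tag{3}$$

As $v-tb\ge2l$, it follows that

$$t\ge\frac{H-2}{H+\Lambda}.\tag{4}$$

Both inequalities also hold for $t>1$, because then $v-tb\le2lt$ and the right side of Eq. (4) is below one.

Next, suppose that a second module has the same volume and boundary and shares $l_{\rm int}>0$ links with $A$. This is the symmetric configuration of Ref. [3]. Let $\Gamma=\log(B/b)\ge1$, and merge the two modules. The three parts of Eq. (2) change as follows.

- The sum of the terms $\psi(v_X)$ rises by $2v$.
- By (F3), combining the two boundaries lowers $I$ by $2b$. Reducing the combined entry to $2b-2l_{\rm int}$ lowers it by at least $2l_{\rm int}(\Gamma-1)$ more.
- The $\chi$ terms change by $2\chi(v,tb-tl_{\rm int})-2\chi(v,tb)\le-2tl_{\rm int}\log(1+v/(tb))$.

Stability thus requires

$$tl_{\rm int}\left[\Gamma-1+\log\left(1+\frac v{tb}\right)\right]\le v-tb.$$

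The left side is nonnegative, so $v\ge tb$ and the logarithm is at least one. Therefore

$$tl_{\rm int}\Gamma\le v-tb.\tag{5}$$

When we combine Eqs. (3) and (5) with $\Lambda\le\Gamma$, the Markov time cancels. This proves the following result.

**Theorem 1.** *Suppose that a partition with cut size $C$ is stable at some Markov time. Let two of its modules each have $l>0$ internal links and boundary $b$, and let them share $l_{\rm int}>0$ links. If one of them has node entropy $H>2$, then*

$$\frac{l_{\rm int}}{2l}\le\frac H{H-2}\left(\frac1H+\frac1{\log(2C/b)}\right).\tag{6}$$

The interior of the two modules and the rest of the network are arbitrary.

### B. Identical cliques that no Markov time resolves

Take integers $n\ge5$, $r\ge2$, $s\ge3$, and an odd $h$ with $1\le h<n$. The unweighted network $G(n,h,r,s)$ has nodes $(x,y,z)\in\mathbb Z_n\times\mathbb Z_r\times\mathbb Z_s$. Two distinct nodes are linked in three cases:

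1. They have the same $y$ and $z$.
2. They have the same $z$ and different $y$, and their $x$ coordinates are within cyclic distance $(h-1)/2$.
3. They have the same $x$ and $y$, and their $z$ coordinates differ by $\pm1$.

The network is connected and invariant under translations. It consists of $m=rs$ cliques with $n$ nodes each, arranged in a ring of $s$ groups. Every node has $k_{\rm out}=(r-1)h+2$ links leaving its clique, so the mixing is $\mu=k_{\rm out}/(n-1+k_{\rm out})$.

Let $T$ be the transition matrix of the random walk. Besides flow rescaling, we allow any dynamics

$$W=\sum_{k\ge0}c_kT^k,\qquad c_k\ge0,\quad\sum_kc_k=1,\quad c_0<1.\tag{7}$$

This class includes the continuous-time process $\mathrm e^{-t(1-T)}$ of Ref. [4], as well as lazy and multistep walks. The variable Markov times of Ref. [8] are constant on this network, so they reduce to flow rescaling.

**Theorem 2.** *Suppose that*

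$$\frac h{n-1}\ge\frac{\log n}{\log n-2}\left(\frac1{\log n}+\frac1{\log s}\right).\tag{8}$$

*Under flow rescaling at any Markov time, and under any dynamics (7), a stable partition of $G(n,h,r,s)$ has at most a fraction $1/r$ of the cliques as modules. If $2k_{\rm out}<n$, the partition into cliques is the unique maximum of modularity for a suitable resolution parameter.*

*Proof.* Consider flow rescaling first. If more than $s$ cliques are modules, then $2C/b>s$, and two of these cliques lie in the same group. For these two, $H=\log n$ and $l_{\rm int}/(2l)=h/(n-1)$, so Eq. (6) contradicts Eq. (8). Appendix A treats the dynamics (7) and modularity. ∎

For example, Eq. (8) holds for $n=s=1024$, $r=2$, and $h=257$. This network has about two million nodes and mixing $0.202$.

For an asymptotic example, take $s=n$, $r=\lceil\sqrt{\log n}\,\rceil$, and $h\sim3n/\log n$. The mixing tends to zero, and so does the largest fraction of the cliques that are modules of an optimal partition at any one Markov time.

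## IV. The window of Markov times

To show that these obstructions are sharp, we must compare a planted partition with all other partitions, including those that cut communities and recombine the pieces. From here on we use flow rescaling.

Fix $0<\epsilon\le1/2$ and put $\eta=(\epsilon/40)^2$. We call a partition $\mathsf P$ into two or more communities *$\epsilon$-tight* if each community $A$, with $n_A$ nodes, satisfies three conditions.

- **(a)** We have $\log n_A\ge12/\epsilon$, and the degrees in $A$ differ by at most a factor of two.
- **(b)** Every node of $A$ has at most a fraction $\eta$ of its links leaving $A$.
- **(c)** Every $S\subset A$ satisfies $l(S,A\setminus S)\ge(1-\eta)\,v_Sv_{A\setminus S}/v_A$.

For an unweighted clique, (b) puts all degrees between $n_A-1$ and $(n_A-1)/(1-\eta)$. This implies the degree condition in (a). It also implies (c), because $xy/(x+y)$ increases in both arguments.

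Let $B$ be the total boundary of $\mathsf P$, and put $a_A=\log n_A$ and $\beta_A=\max\{0,\log(B/v_A)\}$. Define

$$\tau=\max_A\frac{a_A}{a_A+\beta_A},\qquad
\rho=\max_U\frac{\sum_{A\subset U}l(A,U\setminus A)\,\beta_A}{\sum_{A\subset U}v_A\log(v_U/v_A)},\tag{9}$$

where $U$ ranges over unions of at least two communities. The first number measures the tendency to dissolve, and the second the tendency to merge.

**Theorem 3.** *Let $\mathsf P$ be $\epsilon$-tight.*

*(i) If $\mathsf P$ is stable at time $t$, then $t\ge(1-\epsilon/2)\tau$ and $t(\rho-\eta)\le1$. If $\tau\rho\ge1+\epsilon$, it is stable at no Markov time.*

*(ii) If $(1+\epsilon)\tau\le t\le1-\epsilon$ and $t\rho\le1-\epsilon$, then $\mathsf P$ is the unique global minimum of $F_t$. Such a time exists whenever $\tau\le1-2\epsilon$ and $\tau\rho\le1-2\epsilon$.*

The proof is in Appendices B and C. Up to factors $1\pm O(\epsilon)$, the useful times below one are exactly those between $\tau$ and $1/\rho$, whatever the wiring between the communities. Part (ii) leaves out the case of $\tau$ close to one. In that case, part (i) already shows that the Markov time cannot be shortened appreciably.

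## V. Effects of the resolution limit: networks of cliques

We now apply Theorem 3 to sequences of unweighted networks. All conclusions hold for sufficiently large members of the sequence.

### A. Cliques of equal size

**Corollary 1.** *Consider regular networks of $m$ cliques with $n$ nodes each, where $n\to\infty$ and $m\ge n^c$ for a fixed $c>0$. Let the mixing be $\mu=(\sigma+o(1))\mu^*$, with $\sigma>0$ fixed and $\mu^*$ as in Eq. (1).*

*If $\sigma<1$, then for every wiring the cliques form the unique global minimum at some Markov time. If $\sigma>1$ and $m$ is even, there are connected networks of this kind in which the partition into cliques is stable at no Markov time.*

*Proof.* Since $\mu\to0$, the partition is eventually $\epsilon$-tight for each fixed $\epsilon$. All cliques have $\beta=\log(\mu m)\sim\log m$. Thus $\tau\sim\log n/\log(mn)\le1/(1+c)$.

Equal volumes give $\log(v_U/v_A)\ge1$ in Eq. (9), so $\rho\le\mu\beta$ and $\tau\rho\le\sigma+o(1)$. For $\sigma<1$, Theorem 3(ii) applies with $\epsilon$ small enough.

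For $\sigma>1$, apply Theorem 2 with $r=2$, $s=m/2$, and odd $h\sim\sigma\mu^*n$. ∎

For $N$ nodes with $m=n=\sqrt N$, the threshold is $4/\log N$. This is only twice the value $1/\log m$ given by the merging condition (5) at $t=1$.

### B. Rings of cliques

Consider a ring of $C\ge4$ cliques with a single link between neighbors, so that $C$ is also the cut size. Let the smallest cliques have $l$ internal links, and assume that two of them are adjacent. Let the largest clique have $n_+$ nodes, and put

$$\tau_0=\frac{\log n_+}{\log\max\{n_+,\,C/n_+\}}.$$

**Corollary 2.** *Fix $0<\delta<1$ and let $l\to\infty$ in such rings. If $2l\le(1-\delta)\tau_0\log C$, the partition into cliques is stable at no Markov time. If $2l\ge(1+\delta)\tau_0\log C$ and $C\ge n_+^{2+\delta}$, it is the unique global minimum at some Markov time.*

*Proof.* The partition is eventually $\epsilon$-tight for each fixed $\epsilon$. The largest clique attains $\tau$, which gives $\tau\sim\tau_0$.

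The smallest cliques have volume $v_-=2l+2$ and the largest value $\beta_-$ of $\beta_A$. A union of $k\ge2$ cliques contains at most $k-1$ ring links, or $k$ if it is the whole ring. In either case, twice this number is at most $k\log k$. The numerator in Eq. (9) is therefore at most $\beta_-k\log k$. The denominator increases in each $v_A$, so it is at least $v_-k\log k$. The adjacent pair attains both bounds, and hence $\rho=\beta_-/v_-$.

In the first case, $2l\le\log C$, so $\beta_-\sim\log C$ and $\tau\rho\ge1/(1-\delta)-o(1)$. In the second case, $\beta_-\le\log C$, and both $\tau$ and $\tau\rho$ are at most $1/(1+\delta)+o(1)$. Theorem 3 gives both claims. ∎

To leading order in the exponent, and in the range covered by the corollary, sweeping replaces the limit $4^l\approx C$ of Ref. [3] by

$$4^l\approx C^{\tau_0}.\tag{10}$$

When $C\ge n_+^2$, the right side lies between $n_+$ and $n_+^2$. Sweeping therefore succeeds on a long ring of large equal cliques, and this standard test does not reveal the limit. But one clique with at least $\sqrt C$ nodes makes $\tau_0=1$, and the original obstruction returns at every Markov time.

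## VI. Conclusion

Markov time sweeping does not remove the resolution limit of the two-level map equation. A shorter time discourages merging, but it also dissolves communities, and the two effects can leave no useful time even for identical cliques with vanishing mixing. On these networks, tuned modularity resolves communities that the tuned map equation cannot. Under the assumptions of Corollaries 1 and 2, Eqs. (1) and (10) give the sharp thresholds for flow rescaling.

Theorems 1 and 2 are informative at moderate sizes, whereas the constants in Theorem 3 make it an asymptotic result. We have not proved a recovery guarantee for the continuous-time process, and we make no claim about the hierarchical map equation.

## Appendix: Remaining proofs

### A. General dynamics and modularity in Theorem 2

The matrix $W$ in Eq. (7) is symmetric and invariant under translations. Its visit rates are uniform and its diagonal is a constant, which we write as $1-t$. Any two distinct nodes of a clique are joined by walks of every positive length, so $W$ is positive on such pairs and $t>0$.

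The map equation for $W$ is then given by Eq. (2) at time $t$, for the network with weights $W_{\alpha\alpha'}/t$, $\alpha\ne\alpha'$. In this network all cliques have $H=\log n$, the same boundary, and the same $l>0$. The argument in Sec. III B applies once we show that $l_{\rm int}/(2l)\ge h/(n-1)$ for two cliques in the same group.

Let $D$ be the adjacency matrix of one group and $Z$ that of the cycle of length $s$. The full adjacency matrix is $D\otimes1+1\otimes Z$. By the binomial theorem, the block of $W$ on one group has the form $\sum_jc'_jD^j$ with $c'_j\ge0$.

On vectors that are constant on cliques, $D$ acts as the $r\times r$ matrix with diagonal entries $n-1$ and off-diagonal entries $h$. Its eigenvalues are $\xi_1=n-1+(r-1)h$ and $\xi_2=n-1-h\ge0$. The numbers of $j$-step walks within a group from a node to its own clique, and to a given other clique, are therefore

$$o_j=\frac{\xi_1^j+(r-1)\xi_2^j}r,\qquad p_j=\frac{\xi_1^j-\xi_2^j}r.$$

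The ratio $p_j/o_j$ is nondecreasing in $j$ and equals $h/(n-1)$ at $j=1$. The term $j=0$ affects only the diagonal. Hence

$$\frac{l_{\rm int}}{2l}\ge\frac{\sum_{j\ge1}c'_jp_j}{\sum_{j\ge1}c'_jo_j}\ge\frac h{n-1},$$

as required.

On a regular network, modularity with a resolution parameter [9] is equivalent to the constant Potts model [10]. That is, it maximizes $\sum_X[l_X-p\binom{|X|}2]$, where $l_X$ counts the links inside $X$ and $p$ is proportional to the parameter.

Choose $p=1-1/K$. All linked pairs together contribute at most $1/2$, and each unlinked pair inside a module contributes $-p<-1/2$. Since single nodes score zero, an optimal partition consists of complete subgraphs. Its score is then proportional to $\sum_X|X|(|X|-1)$.

A complete subgraph that meets two planted cliques has at most $k_{\rm out}$ nodes outside the first and at most $k_{\rm out}$ inside it. If $2k_{\rm out}<n$, the planted cliques are thus the only complete subgraphs with at least $n$ nodes, and they form the unique maximum. ∎

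### B. Proof of Theorem 3(i)

For each community $A$, condition (a) gives $a_A-1\le H\le a_A$, and (F2) gives $\Lambda\le\beta_A+3$. By Eq. (4),

$$t\ge\frac{a_A-3}{a_A+\beta_A+3}\ge\left(1-\frac6{a_A}\right)\frac{a_A}{a_A+\beta_A}.$$

Since $6/a_A\le\epsilon/2$, we obtain $t\ge(1-\epsilon/2)\tau$.

Now merge the communities of a union $U$ that attains $\rho$. The terms $\psi(v_X)$ rise in total by $E_U=\sum_{A\subset U}v_A\log(v_U/v_A)>0$. To bound $I$, first lower each $b_A$ by $l(A,U\setminus A)$ and then combine the entries. By (F3), $I$ falls by at least

$$\sum_{A\subset U}l(A,U\setminus A)\log(B/b_A)\ge\rho E_U.$$

By (F1) and (b),

$$\chi(v_U,tb_U)\le\sum_{A\subset U}\chi(v_U,tb_A)\le\sum_{A\subset U}\chi(v_A,tb_A)+t\eta E_U.$$

Stability thus requires $1-t\rho+t\eta\ge0$.

If $\tau\rho\ge1+\epsilon$, the lower bound on $t$ gives $t(\rho-\eta)\ge(1-\epsilon/2)(1+\epsilon-\eta)>1$, a contradiction. ∎

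### C. Proof of Theorem 3(ii)

The last assertion of (ii) follows from the first by taking $t=(1+\epsilon)\tau$. We prove the first.

Throughout, $B$ is the total boundary of $\mathsf P$. Since $\tau\le1-\epsilon$, every community has $\beta_A/(a_A+\beta_A)\ge\epsilon$, and in particular $\beta_A=\log(B/v_A)>0$. Define

$$J(v,b)=tb\log(\mathrm eB/b)+\chi(v,tb),\qquad f(X)=\psi(v_X)+J(v_X,b_X).$$

The function $J$ is concave in $b$ and vanishes at $b=0$, so it is subadditive in $b$.

For a partition $\mathsf M$ with total boundary $B'$, convexity gives $\psi(B')\ge B'\log(\mathrm eB)-B\log\mathrm e$. Therefore

$$F_t(\mathsf M)-F_t(\mathsf P)\ge\sum_{X\in\mathsf M}f(X)-\sum_{A\in\mathsf P}f(A).$$

We use the usual dual certificate for a set-partitioning problem. It suffices to show that every nonempty node set $X$ satisfies

$$f(X)\ge\sum_Ax_Af(A),\qquad x_A=\frac{v_{X\cap A}}{v_A},\tag{11}$$

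with strict inequality unless $X\in\mathsf P$. Summing Eq. (11) over $X\in\mathsf M$ then proves the theorem.

**1. A piece of one community.** Let $S\subset A$ be nonempty, with volume $w=xv_A$. Put $y=\log(1/x)$ and $\lambda=t\log(B/w)=t(\beta_A+y)$. By (a), $0\le y\le a_A+1$. On this interval,

$$\lambda\ge(1+\epsilon/2)(y+2).$$

Both sides are affine in $y$, so it is enough to check the endpoints. At $y=0$, we have $\lambda\ge a_A\beta_A/(a_A+\beta_A)\ge\epsilon a_A\ge12$. At $y=a_A+1$, we have $\lambda\ge(1+\epsilon)a_A\ge(1+\epsilon/2)(a_A+3)$.

In particular $\lambda\ge2$. Using $xy\le(1-x)\log\mathrm e$ and $\epsilon\le1/2$, we also get

$$y\le(1-x)(y+2)\le(1-x)(1-2\epsilon/5)\lambda.\tag{12}$$

Let $u$ be the number of links from $S$ to nodes outside $A$. By (b),
$$u\ge xu\ge x[b_A-\eta(v_A-w)]=xb_A-\eta w(1-x).$$
Adding the internal cut from (c) gives

$$b_S\ge xb_A+(1-2\eta)w(1-x).$$

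For $0<b\le w$, we have $\partial_bJ(w,b)\ge t\log(B/b)\ge\lambda$. Moreover, $J(xv_A,xb_A)\ge xJ(v_A,b_A)$ and $\psi(w)-x\psi(v_A)=-wy$. With Eq. (12), these facts yield

$$f(S)-xf(A)\ge(1-2\eta)w(1-x)\lambda-wy\ge\frac\epsilon4\,w(1-x)\lambda.\tag{13}$$

**2. Joining the pieces.** Now let $X$ be arbitrary, with volume $w$. All sums run over its nonempty pieces $S_A=X\cap A$. Let $w_A$ be the volume of $S_A$, and put

$$\lambda_A=t\log\frac B{w_A},\qquad z_A=\log\frac w{w_A},\qquad E=\sum_Aw_Az_A.$$

Let $i_A=l(S_A,X\setminus S_A)$ and $d_A=b_{S_A}-i_A$, so that $b_X=\sum_Ad_A$. Condition (b) gives $i_A\le\eta\min\{w_A,w-w_A\}$.

We have $\psi(w)=\sum_A\psi(w_A)+E$. Superadditivity of $\chi$, together with (F4) applied to the $d_A$, gives

$$J(w,b_X)\ge\sum_A\big[J(w_A,d_A)-td_Az_A\big].$$

Subadditivity gives $J(w_A,d_A)\ge J(w_A,b_{S_A})-J(w_A,i_A)$. By (F2) and $t\le1$,

$$J(w_A,i_A)=i_A\lambda_A+ti_A\log\frac{\mathrm ew_A}{i_A}+\chi(w_A,ti_A)\le i_A\lambda_A+2\chi(w_A,i_A).$$

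We claim that $\sum_A\chi(w_A,i_A)\le3g(\eta)E$. A piece with $w_A\le w/2$ contributes at most $g(\eta)w_A\le g(\eta)w_Az_A$. At most one piece has $w_A>w/2$. For that piece put $w'=w-w_A$. It contributes zero if $w'=0$. Otherwise, (F1) bounds its contribution by

$$\chi(w',\eta w')+\eta w'\log\frac{w_A}{w'}\le2g(\eta)\,w'\log\frac w{w'}\le2g(\eta)E.$$

This proves the claim. Applying Eq. (13) to each piece, we obtain

$$f(X)-\sum_Ax_Af(A)\ge\sum_A\Big[(w_A-td_A)z_A+\frac\epsilon4w_A(1-x_A)\lambda_A\Big]-6g(\eta)E-\sum_Ai_A\lambda_A.\tag{14}$$

**3. The links between pieces.** Call a piece *core* if $x_A\ge1/2$ and $z_A\le\epsilon\lambda_A/32$, and *loose* otherwise. A link between $S_A$ and $S_{A'}$ contributes $\lambda_A+\lambda_{A'}$ per unit weight to the last sum in Eq. (14).

For each link with a loose end, choose such an end $S_A$ and use
$$\lambda_{A'}=\lambda_A+t(z_{A'}-z_A)\le\lambda_A+z_{A'}.$$
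These links contribute in total at most $2\eta\sum_{\rm loose}w_A\lambda_A+\eta E$.

For the other links, let $U$ be the union of the communities with core pieces. A core piece has $\lambda_A=t\beta_A+t\log(1/x_A)\le t\beta_A+2(1-x_A)$. By the definition of $\rho$ and (F4),

$$t\sum_{\rm core}l(A,U\setminus A)\beta_A\le t\rho\sum_{\rm core}v_A\log\frac{v_U}{v_A}\le(1-\epsilon)\sum_{\rm core}v_Az_A.$$

This also holds when there are fewer than two core pieces, since the first two sums then vanish. Altogether,

$$\sum_Ai_A\lambda_A\le\eta E+2\eta\sum_{\rm loose}w_A\lambda_A+\sum_{\rm core}\big[(1-\epsilon)v_Az_A+2\eta w_A(1-x_A)\big].\tag{15}$$

**4. Every piece contributes a nonnegative amount.** Put $\kappa=\eta+6g(\eta)$. By (F2) and the choice of $\eta$, we have $\kappa+\eta\le\epsilon/2$. Inserting Eq. (15) into Eq. (14) gives a lower bound $\sum_AR_A$, with one term for each piece.

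For a loose piece, $td_A\le(1-\epsilon)w_A$, so

$$\begin{aligned}
R_A&=\big[(1-\kappa)w_A-td_A\big]z_A+w_A\lambda_A\Big[\frac\epsilon4(1-x_A)-2\eta\Big]\\
&\ge w_A\Big[\frac\epsilon2z_A+\frac\epsilon4(1-x_A)\lambda_A-2\eta\lambda_A\Big]
\ge w_A\lambda_A\Big(\frac{\epsilon^2}{64}-2\eta\Big)>0.
\end{aligned}$$

Here we used that either $x_A<1/2$ or $z_A>\epsilon\lambda_A/32$.

For a core piece,

$$R_A=\big[(1-\kappa)w_A-td_A-(1-\epsilon)v_A\big]z_A+w_A(1-x_A)\Big(\frac\epsilon4\lambda_A-2\eta\Big).$$

Every link leaving $S_A$ ends outside $A$ or in $A\setminus S_A$, so $d_A\le\eta w_A+(v_A-w_A)$. Also $v_A-w_A\le2w_A(1-x_A)$. The coefficient of $z_A$ is therefore at least $\epsilon w_A/2-4w_A(1-x_A)$. Since $4z_A\le\epsilon\lambda_A/8$,

$$R_A\ge w_A\Big[\frac\epsilon2z_A+(1-x_A)\Big(\frac\epsilon8\lambda_A-2\eta\Big)\Big].$$

As $\lambda_A\ge2$, this bound is nonnegative. It vanishes only if $z_A=0$ and $x_A=1$, that is, only if $X=A$. This proves Eq. (11) with the required strictness. ∎
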